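\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of task-space coordinated tracking for multiple heterogeneous manipulators with diagonally dominant switching gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ge, Guan, Yang, Chen, Zheng and Chi proposed distributed controller-estimator algorithms (DCEA) with which multiple heterogeneous manipulators (MHMs) track a moving leader over a digraph, despite unknown parameters and bounded disturbances. We give a short proof of their tracking theorem, under the connectivity, nonsingularity and boundedness conditions that the original argument uses. The proof consists of a maximum principle for the estimator, one energy inequality for each manipulator, and a scalar estimate applied twice. It needs no generalized gradients, invariance principle, Barbalat lemma or input-to-state stability. The switching gain is required to be diagonally dominant by at least the size of the disturbance; for diagonal gains this follows from the original eigenvalue condition. The requirement cannot be weakened if the other gains are arbitrary. In particular, with the componentwise signum, the original statement is false for some nondiagonal gains.
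\end{abstract}

\end{frontmatter}

\section{Introduction}

Teleoperation and multi-fingered manipulation call for several arms to follow one motion, which only some of them can observe. The motion is prescribed in the task space. The arms may have different numbers of joints, and the redundant ones can use their spare joints for a subtask \cite{Hsu,Zergeroglu}.

For a single arm, the basic adaptive design and its energy function are due to Slotine and Li \cite{Slotine}. The position error is then the output of a stable filter with a square-integrable input, and hence tends to zero \cite{Desoer,Ortega}. Wang \cite{Wang} uses this reasoning in the task space, and obtains velocity convergence by bounding the accelerations and applying Barbalat's lemma. For discontinuous feedback, a nonsmooth LaSalle--Yoshizawa theorem is available \cite{Fischer}. For networks, Cao, Ren and Meng \cite{Cao} introduced sliding-mode estimators that recover the leader's state in finite time. Signum protocols on digraphs are commonly analyzed through the largest and smallest states; see \cite{Notes}, and \cite{Usevitch} for a treatment by Clarke gradients and set-valued Lie derivatives.

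Ge et al.\ \cite{Ge} combined these designs for MHMs. Their main result \cite[Theorem 2]{Ge} asserts that the position, velocity and subtask errors tend to zero. Its proof quotes the convergence of the estimator from \cite{Cao}, introduces a second family of reference variables, and treats the times before and after the estimator settles separately. On the second interval it uses an augmented Lyapunov function, generalized derivatives, uniform continuity of the sliding variable, a nonsmooth invariance-type result and input-to-state stability. We know of no simpler proof of that theorem in the literature.

This paper proves the theorem from first principles, with the standing assumptions made explicit in Section 2. The contributions are as follows.
1) The estimator is handled in one paragraph by ordinary derivatives, without the result of \cite{Cao} or the calculus used in \cite{Usevitch}.
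2) Estimation errors enter a single energy inequality, valid from the initial time, as a bounded forcing of finite duration. This removes the second family of variables and the separate transient analysis, and it excludes finite escape time.
3) The filter estimate that gives position convergence is applied again, to the kinetic energy of the sliding variable. This gives velocity and subtask convergence with no bound on torques or joint accelerations and no appeal to \cite{Fischer} or to Barbalat's lemma.
4) One inequality used in \cite{Ge} can fail when the switching gain is not diagonal, and the theorem can fail with it. We prove the theorem under a diagonal dominance condition that covers every case in which that inequality is valid, and we show that the condition is sharp.

The energy function, the filter estimate and the use of a largest error are the known ideas credited above. It is also known that one-sided information can replace uniform continuity in Barbalat-type arguments \cite{Karafyllis}, and diagonal dominance is a classical condition in sliding-mode control \cite{Utkin}. What is offered here is their arrangement into a short complete proof, together with the counterexamples.

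Section 2 fixes the model, Section 3 contains the proof, Section 4 gives the counterexamples, and Section 5 concludes.

\emph{Notation:} $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\sgn$ acts componentwise. The spaces $\mathcal L_2$ and $\mathcal L_\infty$ refer to the time interval on which the solution under study is defined. Relations involving time derivatives hold almost everywhere.

\section{Preliminaries}

\subsection{Dynamics and Kinematics}

For $i\in\mathcal V=\{1,\dots,n\}$ and $t\ge t_0$, manipulator $i$ obeys
\begin{equation}\label{plant}
\begin{gathered}
H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+d_i(t)=u_i,\\
x_i=\psi_i(q_i),\qquad \dot x_i=J_i(q_i)\dot q_i,
\end{gathered}
\end{equation}
with joint position $q_i\in\mathbb R^{p_i}$, task-space position $x_i\in\mathbb R^m$ and $p_i\ge m$. It is redundant if $p_i>m$. We take $H_i$ of class $C^1$, $\psi_i$ of class $C^2$, $C_i$ and $g_i$ continuous, and the disturbance $d_i$ measurable and bounded. The subtask is described by a $C^1$ vector $\varphi_i(t,q_i)\in\mathbb R^{p_i}$, with $\varphi_i=0$ if $p_i=m$.

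Where $J_i$ has full row rank, put $J_i^\sharp=J_i^T(J_iJ_i^T)^{-1}$ and $N_i=I-J_i^\sharp J_i$. Multiplying out gives
\begin{equation}\label{proj}
J_iJ_i^\sharp=I,\qquad J_iN_i=0,\qquad N_iJ_i^\sharp=0,\qquad N_i^2=N_i .
\end{equation}
These identities also cover nonredundant arms, for which $N_i=0$. The standing properties are the following.

\smallskip\noindent
(P1) $H_i$ is symmetric, $\underline h I\le H_i\le\bar h I$ for constants $\underline h,\bar h>0$, and $\dot H_i-2C_i$ is skew symmetric.

\noindent
(P2) $H_i\gamma+C_i\nu+g_i=Y_i(q_i,\dot q_i,\nu,\gamma)\vartheta_i$ for all $\nu,\gamma$, with a continuous regressor $Y_i$ and an unknown constant vector $\vartheta_i$.

\noindent
(P3) Along the motion considered, $J_i$ has full row rank, and $J_i$, $J_i^\sharp$, $\varphi_i$ are bounded.

\noindent
(P4) If $\dot q_i$ is bounded along that motion, then so are $\dot J_i$, $\dot J_i^\sharp$, $\dot\varphi_i$, and so is $Y_i(q_i,\dot q_i,\nu,\gamma)$ for bounded $\nu,\gamma$.

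\begin{remark}
The uniform lower bound on $H_i$, the bound on $\varphi_i$ and (P4) are not listed separately in \cite{Ge}. They are the conditions behind two steps of its proof: from a bounded Lyapunov function to a bounded sliding variable, and from there to a bounded regressor. For revolute arms satisfying (P3), the conditions on $H_i$, $\dot J_i$, $\dot J_i^\sharp$ and the usual regressor follow from periodicity in $q_i$. Example \ref{ex2} shows that the condition on $\dot\varphi_i$ cannot simply be omitted.
\end{remark}

\subsection{Graph Theory}

The leader is node $0$. Its state $\zeta_0=\col(x_0,v_0,a_0)\in\mathbb R^{3m}$ is locally absolutely continuous, with $\dot x_0=v_0$ and $\dot v_0=a_0$. For $i\in\mathcal V$ and $0\le j\le n$, let $\varepsilon_{ij}\ge0$ be the weight with which node $i$ receives from node $j$. There is an edge from $j$ to $i$ when $\varepsilon_{ij}>0$. Thus $\varepsilon_{i0}$ is the pinning weight $b_i$ of \cite{Ge}. We assume:

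\smallskip\noindent
(A1) Every node of $\mathcal V$ can be reached from node $0$ along edges.

\noindent
(A2) $\sup_t\|v_0\|_\infty<\beta_1$, $\sup_t\|a_0\|_\infty<\beta_2$ and $\sup_t\|\dot a_0\|_\infty<\beta_3$.

\subsection{Problem Statement}

Let $e_i=x_i-x_0$ and $e_{si}=N_i(\dot q_i-\varphi_i)$. The \emph{maintask} is achieved if $e_i\to0$ and $\dot e_i\to0$ as $t\to\infty$ for every $i$. The \emph{subtask} is achieved if $e_{si}\to0$ for every redundant manipulator.

\section{Task-space Coordinated Tracking of Multiple Heterogeneous Manipulators}

\subsection{Distributed Controller-Estimator Algorithms}

We recall the DCEA of \cite{Ge}. Manipulator $i$ keeps estimates $\zeta_i=\col(\hat x_i,\hat v_i,\hat a_i)$ of $\zeta_0$ and $\hat\vartheta_i$ of $\vartheta_i$. With a constant $\alpha_i>0$, it forms
\begin{equation}\label{ref}
\begin{aligned}
\eta_i&=\hat v_i-\alpha_i(x_i-\hat x_i),\qquad
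\nu_i=J_i^\sharp\eta_i+N_i\varphi_i,\qquad s_i=\dot q_i-\nu_i,\\
\gamma_i&=\dot J_i^\sharp\eta_i+J_i^\sharp\big(\hat a_i-\alpha_i(\dot x_i-\hat v_i)\big)+\tfrac{d}{dt}(N_i\varphi_i).
\end{aligned}
\end{equation}
In \cite{Ge}, $\nu_i$, $\gamma_i$, $s_i$ are written $\dot{\hat q}_{ri}$, $\ddot{\hat q}_{ri}$, $\hat s_i$. We rename them because $\gamma_i$ need not equal $\dot\nu_i$. With $Y_i=Y_i(q_i,\dot q_i,\nu_i,\gamma_i)$, the algorithms are
\begin{align}
u_i&=Y_i\hat\vartheta_i-(J_i^TK_{xi}J_i+K_{si})s_i-K_{ri}\sgn(s_i),\label{control}\\
\dot{\hat\vartheta}_i&=-T_iY_i^Ts_i,\label{adapt}\\
\dot\zeta_i&=-\big(\diag(\beta_1,\beta_2,\beta_3)\otimes I_m\big)\sgn\Big(\sum_{j=0}^n\varepsilon_{ij}(\zeta_i-\zeta_j)\Big),\label{est}
\end{align}
where $K_{xi}$, $K_{si}$, $K_{ri}$, $T_i$ are symmetric positive definite.

A \emph{solution} is a locally absolutely continuous state $(q_i,\dot q_i,\hat\vartheta_i,\zeta_i)_{i\in\mathcal V}$ on an interval $[t_0,\tau)$ that satisfies these equations almost everywhere, where $\sgn(0)$ may take any value in $[-1,1]$. Every Filippov solution is of this kind. The only fact we take from that theory is local existence: an equation whose right-hand side is measurable and locally bounded on an open set has a Filippov solution starting at each point of the set \cite{Filippov}. It is not used in any estimate.

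For a square matrix $K$, let $\mu(K)=\min_j\big(K_{jj}-\sum_{l\ne j}|K_{jl}|\big)$. Our condition on the switching gain is
\begin{equation}\label{gain}
\mu(K_{ri})\ge\sup_t\|d_i(t)\|_\infty,\qquad i\in\mathcal V.
\end{equation}
It is used only through the inequality
\begin{equation}\label{diss}
s^T\big(K_{ri}\sgn(s)+d_i\big)\ge\sum_j|s_j|\big(\mu(K_{ri})-\|d_i\|_\infty\big)\ge0,\qquad s\in\mathbb R^{p_i},
\end{equation}
which holds because $s_j\sgn(s_j)=|s_j|$ and $|\sgn(s_l)|\le1$.

\begin{remark}\label{rgain}
The hypothesis in \cite{Ge} is $\lambda_{\min}(K_{ri})\ge\sup_t\|d_i(t)\|$. For diagonal gains, such as those simulated there, $\mu=\lambda_{\min}$ and this hypothesis implies \eqref{gain}. More generally, the proof in \cite{Ge} uses $s^TK_{ri}\sgn(s)\ge\lambda_{\min}(K_{ri})\|s\|$ for all $s$. Let $s$ tend to the $j$th unit vector, with each other entry $s_l$ opposite in sign to $(K_{ri})_{jl}$. The inequality then forces $\mu(K_{ri})\ge\lambda_{\min}(K_{ri})$, so \eqref{gain} covers every case in which that step is valid. If $\sgn(s_i)$ in \eqref{control} is read instead as $s_i/\|s_i\|$, the eigenvalue hypothesis makes the left side of \eqref{diss} nonnegative for every positive definite gain, and the proofs below apply unchanged.
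\end{remark}

\subsection{Boundedness Analysis}

The first lemma is the classical filter estimate \cite{Desoer}, written for an inequality.

\begin{lemma}\label{filter}
Let $y\ge0$ be locally absolutely continuous on $[t_0,\tau)$, and let $\dot y\le-\lambda y+f$ with $\lambda>0$ and $f\in\mathcal L_2$. Then $y$ is bounded, and $y\to0$ if $\tau=\infty$.
\end{lemma}

\begin{proof}
An integrating factor and the Cauchy--Schwarz inequality give
\[
y(t)\le \exp\big(-\lambda(t-t_1)\big)\,y(t_1)+\Big(\frac1{2\lambda}\int_{t_1}^\tau f^2\Big)^{1/2},\qquad t_0\le t_1\le t<\tau .
\]
Take $t_1=t_0$ for boundedness, and then $t_1=(t_0+t)/2$ for the limit.
\end{proof}

The conclusion of the second lemma is due to \cite{Cao}. The choice of a largest error that has a smaller neighbor also appears in \cite{Notes,Usevitch}.

\begin{lemma}\label{estimator}
Under (A1) and (A2), along any solution of \eqref{est} the errors $\zeta_i-\zeta_0$ are bounded, and there is a finite $t_f$ such that they vanish for $t\ge t_f$.
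\end{lemma}

\begin{proof}
Fix one of the $3m$ coordinates. Let $z_i$ and $r$ be that coordinate of $\zeta_i-\zeta_0$ and of $\zeta_0$, and let $\beta$ be its gain. Then $z_0=0$ and, for some $\kappa>0$,
\[
\dot z_i=-\beta\sgn\Big(\sum_{j=0}^n\varepsilon_{ij}(z_i-z_j)\Big)-\dot r\quad(i\in\mathcal V),\qquad|\dot r|\le\beta-\kappa .
\]
The function $M=\max_{0\le i\le n}z_i\ge0$ is Lipschitz. At almost every $t$, it and all the $z_i$ are differentiable and the displayed relations hold. At such a time, $z_i=M$ implies $\dot z_i=\dot M$, because $M-z_i$ is at a minimum. If $M=0$, taking $i=0$ gives $\dot M=0$. If $M>0$, choose among the nodes with $z_i=M$ one that is nearest to the leader in the graph. Every term of its sum is nonnegative, and the term of its predecessor on a shortest path from the leader is positive. Hence
\begin{equation}\label{max}
\dot M=-\beta-\dot r\le-\kappa\qquad\text{where }M>0 .
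\end{equation}
So $M$ is nonincreasing and vanishes for $t\ge t_0+M(t_0)/\kappa$. The same argument applies to $(-z_i,-r)$, and to every coordinate.
\end{proof}

\begin{remark}
The suprema in (A2) are those in the settling-time formula of \cite{Ge}. If the inequalities hold only pointwise in time, \eqref{max} still makes $M$ nonincreasing, and $M(t)=M(t_0)-\beta(t-t_0)-r(t)+r(t_0)$ as long as $M(t)>0$. Lemma \ref{estimator} and everything below therefore remain true when $x_0$ is bounded, as is also assumed in \cite[Section 3]{Ge}.
\end{remark}

\begin{theorem}\label{bounded}
Suppose that (P1), (P2), (A1), (A2) and \eqref{gain} hold. Every maximal solution of \eqref{plant}, \eqref{control}--\eqref{est} along which (P3) holds is defined on $[t_0,\infty)$. Along it, $s_i\in\mathcal L_2$, the signals $s_i$, $\hat\vartheta_i$, $\eta_i$, $\nu_i$, $\dot q_i$ are bounded, and $e_i\to0$.
\end{theorem}

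\begin{proof}
Let $[t_0,\tau)$ be the interval of the solution. Fix a manipulator, drop its index, and put $\tilde\vartheta=\hat\vartheta-\vartheta$. The estimator affects it through
\[
\delta=\hat v-v_0+\alpha(\hat x-x_0),\qquad w=\dot{\hat v}-\hat a+\alpha(\dot{\hat x}-\hat v).
\]
By Lemma \ref{estimator}, (A2) and \eqref{est}, both signals are bounded and vanish after $t_f$. From \eqref{ref} and \eqref{proj},
\[
\eta=v_0-\alpha e+\delta,\qquad Js=\dot x-\eta,\qquad\dot\nu=\gamma+J^\sharp w .
\]
Together with (P2) and \eqref{control}, these give the closed loop
\begin{align}
\dot e&=-\alpha e+Js+\delta,\label{eloop}\\
H\dot s+Cs&=Y\tilde\vartheta-(J^TK_xJ+K_s)s-\big(K_r\sgn(s)+d\big)-HJ^\sharp w.\label{sloop}
\end{align}

Let $W=\frac12s^THs$ and $k=\frac12\lambda_{\min}(K_s)$. By (P1), $\dot W=s^T(H\dot s+Cs)$. Insert \eqref{sloop}, and use \eqref{diss} and $ab\le ka^2+b^2/(4k)$, to obtain
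\begin{equation}\label{energy}
\dot W\le-k\|s\|^2+s^TY\tilde\vartheta+f,\qquad f=\frac{\|HJ^\sharp w\|^2}{4k}.
\end{equation}
The function $f$ is bounded and vanishes after $t_f$. By \eqref{adapt}, the middle term cancels in the derivative of $V=W+\frac12\tilde\vartheta^TT^{-1}\tilde\vartheta$, so
\[
V(t)+k\int_{t_0}^t\|s\|^2\le V(t_0)+\int_{t_0}^\tau f<\infty .
\]
Thus $s\in\mathcal L_2\cap\mathcal L_\infty$ and $\tilde\vartheta\in\mathcal L_\infty$.

By \eqref{eloop}, $y=\|e\|$ satisfies $\dot y\le-\alpha y+\|Js+\delta\|$ almost everywhere (where $y=0$, its derivative is zero if it exists). The last term is in $\mathcal L_2$, so Lemma \ref{filter} bounds $e$. Hence $\eta$, $\nu$ and $\dot q=s+\nu$ are bounded.

If $\tau$ were finite, every $q_i$ and $\zeta_i$ would be bounded too. Since $J_i^\sharp$ is bounded, the state would stay in a compact set on which all $J_i$ have full row rank. It would then have a bounded derivative and a limit at $\tau$, from which the solution could be continued. So $\tau=\infty$, and Lemma \ref{filter} gives $e\to0$.
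\end{proof}

\subsection{Convergence Analysis}

The next statement is \cite[Theorem 2]{Ge}, with the gain condition discussed in Remark \ref{rgain}.

\begin{theorem}\label{main}
Suppose that (P1), (P2), (A1) and (A2) hold, and that the gains are positive definite and satisfy \eqref{gain}; for diagonal $K_{ri}$ it suffices that $\lambda_{\min}(K_{ri})\ge\sup_t\|d_i(t)\|$. Then every maximal solution of \eqref{plant}, \eqref{control}--\eqref{est} along which (P3) and (P4) hold exists for all $t\ge t_0$ and satisfies
\[
x_i-x_0\to0,\qquad\dot x_i-v_0\to0,\qquad e_{si}\to0\qquad(t\to\infty,\ i\in\mathcal V).
\]
\end{theorem}

\begin{proof}
Keep the notation of Theorem \ref{bounded}, which gives global existence and $e\to0$. The signals $\dot q$, $\eta$, $\nu$, $\hat v$, $\hat a$, $\tilde\vartheta$ are bounded. By \eqref{ref}, (P3) and (P4), so is $\gamma$, and then so is $Y\tilde\vartheta$. Since $W\le\bar h\|s\|^2/2$, inequality \eqref{energy} yields
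\[
\dot W\le-\frac{2k}{\bar h}\,W+\big(\|Y\tilde\vartheta\|\,\|s\|+f\big),
\]
and the bracket is in $\mathcal L_2$. Lemma \ref{filter} gives $W\to0$, so $s\to0$ by (P1). Now \eqref{eloop} gives $\dot e\to0$. Finally, $N\nu=N\varphi$ by \eqref{proj}, so $e_s=Ns\to0$.
\end{proof}

The graph was used only in the proof of Lemma \ref{estimator}, and there only at one instant at a time. Switching topologies (compare \cite[Corollary 3]{Ge}) therefore need no further argument and no dwell time.

\begin{corollary}
Theorem \ref{main} remains true for measurable time-varying weights $\varepsilon_{ij}(t)\ge0$ that satisfy (A1) at almost every $t$.
\end{corollary}

\section{Examples}

This section is not needed for the proof. It shows why \eqref{gain} and (P4) appear in the statement. Throughout, there is one manipulator, which receives from the leader $x_0\equiv0$, and $\zeta_1\equiv0$. We take $H=\vartheta I$ with $\vartheta=1$, $C=0$, $g=0$ and $\alpha=T=1$, so that $Y=\gamma$. Subscripts on $q$ now denote coordinates.

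First let $\psi(q)=q$ and let $d$ be constant. Then (P1)--(P4), (A1) and (A2) hold. If the arm is at rest at $q$, then $s=q$ and $Y=0$, so $\hat\vartheta$ is constant. The arm stays at rest provided that
\begin{equation}\label{equil}
(K_x+K_s)q+K_r\sgn(q)+d=0 .
\end{equation}

\begin{example}\label{ex1}
Take $d=0$ and
\[
K_r=\begin{bmatrix}5&-2\\-2&1\end{bmatrix},\qquad
K_x=K_s=\frac12\begin{bmatrix}25&-7\\-7&2\end{bmatrix},\qquad
q=\begin{bmatrix}1\\4\end{bmatrix}.
\]
The gains are positive definite and $\lambda_{\min}(K_r)>0=\|d\|$, so the hypotheses of \cite[Theorem 2]{Ge} hold. However, $(K_x+K_s)q=\col(-3,1)=-K_r\sgn(q)$. Thus \eqref{equil} holds and the tracking error equals $\col(1,4)$ forever.
\end{example}

The same failure occurs for every gain whose dominance margin is below the disturbance level.

\begin{proposition}
Let $K_r$ be symmetric positive definite, and let $\bar d\ge0$ satisfy $\mu(K_r)<\bar d$. There are a constant disturbance with $\|d\|=\|d\|_\infty=\bar d$ and positive definite $K_x$, $K_s$ for which the above system has an equilibrium with $x\ne x_0$.
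\end{proposition}

\begin{proof}
Let row $j$ attain $\mu(K_r)$, and let $d$ be $-\bar d$ times the $j$th unit vector. Put $q_j=1$. For $l\ne j$, put $q_l=-\theta$ if $(K_r)_{jl}\ge0$ and $q_l=\theta$ otherwise, where $\theta>0$. The vector $v=-K_r\sgn(q)-d$ does not depend on $\theta$, and $v_j=\bar d-\mu(K_r)>0$. So $q^Tv>0$ for small $\theta$. The matrix
\[
K=\frac{vv^T}{q^Tv}+\Big(I-\frac{qq^T}{\|q\|^2}\Big)
\]
is positive definite: both terms are semidefinite, and the first is positive on the kernel of the second. Since $Kq=v$, the gains $K_x=K_s=K/2$ satisfy \eqref{equil}.
\end{proof}

\begin{example}\label{ex2}
Now let $q\in\mathbb R^3$, $\psi(q)=\col(q_1,q_2)$, $\varphi=\col(0,0,\phi(t))$ and $d=\col(0,0,-1)$, with identity gains. Consider motions with $q_1=q_2=0$ and $y:=\dot q_3-\phi>0$. Then $e_s=s=\col(0,0,y)$, and the closed loop reduces to
\[
\dot y=\dot\phi\,\tilde\vartheta-y,\qquad\dot{\tilde\vartheta}=-\dot\phi\,y .
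\]
Choose a smooth $y$ with $0<y\le1$ and $\int_{t_0}^\infty y\le1$ that does not tend to zero, for instance a train of narrowing bumps added to a small decaying exponential. Both equations hold for
\[
\tilde\vartheta=\Big(4-y^2-2\int_{t_0}^ty^2\Big)^{1/2}\ge1,\qquad\dot\phi=\frac{\dot y+y}{\tilde\vartheta}.
\]
The derivative of $\phi-\arctan(y/\tilde\vartheta)$ is $y\tilde\vartheta/(y^2+\tilde\vartheta^2)\in[0,y]$, so $\phi$ is bounded. All hypotheses of Theorem \ref{main} hold except the bound on $\dot\varphi$, and $e_s\not\to0$.
\end{example}

\section{Conclusion}

Under (P1)--(P4), (A1), (A2) and the gain condition \eqref{gain}, the tracking theorem of \cite{Ge} follows from the maximum principle \eqref{max}, the energy inequality \eqref{energy} and two uses of one scalar estimate. The same argument gives global existence and covers switching digraphs in which the leader reaches every node at almost every time. For diagonal switching gains the original eigenvalue condition is sufficient. For general gains and the componentwise signum, \eqref{gain} is exactly the condition that guarantees tracking for all admissible plants, all disturbances of the given size and all choices of the remaining gains.

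\end{document}
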